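# Jensen's inequality for medians with finitely many points of optimal Tukey depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random variable with an arbitrary distribution on $\mathbb{R}^d$. We prove that there is a set $M$ of at most $300^{d+1}$ points, each of Tukey depth at least $1/(2d)$, such that $\min f(M)$ does not exceed the smallest median of $f(X)$ for any lower semicontinuous quasi-convex $f$. The depth $1/(2d)$ cannot be increased in general, and some distributions require exponentially many points at every depth of order $1/d$. This replaces an inequality stated by Kwiecien and Gather for the set of Tukey medians, which we show to be false for $d\ge2$. We also answer their two open questions.

*Key words:* Jensen's inequality; Tukey depth; Multivariate median; Weak $\varepsilon$-net

## 1 Introduction

By Jensen's inequality, the single point $E(X)$ satisfies $f(E(X))\le E(f(X))$ for all convex functions $f$ at once. Merkle (2005) proved a counterpart for medians on the real line. For a distribution $P$ on $\mathbb{R}^d$, Kwiecien and Gather (2007, Theorem 3.1) state that every convex $f$ satisfies

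$$\inf f(TukMed(P))\le \inf Med(P^f). \tag{1}$$

Here $TukMed(P)$ is the set of deepest points in the sense of Tukey (1975), and $Med(P^f)$ is the interval of medians of $f(X)$. For continuous $f$ and maximal depth at least $1/2$ they also state

$$\sup f(TukMed(P))\le \sup Med(P^f). \tag{2}$$

Inequality (1) fails in every dimension $d\ge2$, even for linear $f$ (Example 3.1). What is known for the deepest points is a bound by the upper $(1-\alpha^*)$-quantile of $f(X)$, where $\alpha^*$ is the maximal depth (Baljozović and Merkle, 2007; Merkle, 2010). The level $1-\alpha^*$ can be as large as $d/(d+1)$. To keep the median on the right of (1), one therefore needs a different set on the left. We ask how deep its points can be and how many are required.

A suitable set has to meet all closed convex sets of probability at least $1/2$, so it is a weak $1/2$-net. Alon et al. (1992) construct such nets greedily from points that lie in many simplices. These points are supplied by the selection lemma of Bárány (1982). Its constant was improved by Gromov (2010) and has recently been determined by Norin (see arXiv:2612.22686, Section 7). We make no claim of novelty for nets of exponential size whose depth is unrestricted. If the construction is run with centerpoints and the bound of Wagner (2003), it gives depth $1/(2d+2)$ but size $d^{O(d)}$. Bukh et al. (2010) show that Wagner's bound cannot be improved for arbitrary centerpoints.

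We obtain the exact optimal depth $1/(2d)$ together with size $e^{O(d)}$, and we prove that this order is optimal as well. No assumption on $P$ is needed.

Section 2 fixes the notation and treats finite point sets. Section 3 gives the inequality, its optimality, and the answers to the questions of Kwiecien and Gather. Section 4 lists what remains open.

## 2 Notation and preliminaries

Let $X$ have distribution $P$ on $\mathbb{R}^d$. Throughout,

$$n:=d+1,\qquad \gamma:=(4n)^{-n},\qquad t_+:=\max\{t,0\}.$$

**Definition 2.1** *The Tukey depth of $z\in\mathbb{R}^d$ and the depth regions of $P$ are*

$$HD(z;P):=\inf\{P(H)\ ;\ H \text{ closed halfspace},\ z\in H\},\qquad TukMed_\alpha(P):=\{z\ ;\ HD(z;P)\ge\alpha\}.$$

*A function $f:\mathbb{R}^d\to\mathbb{R}\cup\{\infty\}$ is quasi-convex if all sets $\{f\le t\}$ are convex. We always assume that $f(X)$ is measurable and almost surely finite, and put*

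$$q_p(P^f):=\min\{t\ ;\ P(f\le t)\ge p\},\qquad 0<p<1.$$

Thus $q_{1/2}(P^f)=\inf Med(P^f)$. A convex function on a convex set $S\supset supp(P)$ is included by setting $f=\infty$ outside $S$.

We use the geometric Brascamp–Lieb inequality (Ball, 1989). If unit vectors $\theta_j\in\mathbb{R}^n$ and numbers $c_j>0$ satisfy $\sum_j c_j\theta_j\theta_j^T=I$, then every integrable $h\ge0$ satisfies

$$\int_{\mathbb{R}^n}\prod_j h(\langle y,\theta_j\rangle)^{c_j}\,dy\le\Big(\int_{\mathbb{R}}h\Big)^n. \tag{3}$$

Let $Y\subset\mathbb{R}^d$ be a set of $l\ge n^2$ points in general position. This means that any $n$ of the vectors $\hat x:=(x,1)\in\mathbb{R}^n$, $x\in Y$, are linearly independent. For $w\in[0,1]^Y$ and $B\subset Y$ write

$$W:=\sum_{x\in Y}w_x,\qquad w(B):=\prod_{x\in B}w_x,$$

and let $\Omega:=\{w\in[0,1]^Y\ ;\ W\ge n^2\}$.

The first lemma is the radial isotropic position of Tyler (1987) and Forster (2002). We include a proof because we need continuity in the weights.

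**Lemma 2.1** *There is a positive definite matrix $A=A(w)$, continuous in $w\in\Omega$, such that the unit vectors $\theta_x:=A^{1/2}\hat x/|A^{1/2}\hat x|$ satisfy*

$$\sum_{x\in Y}w_x\theta_x\theta_x^T=\frac Wn\, I. \tag{4}$$

**Proof.** Minimise $\Phi_w(A):=\sum_x w_x\log(\hat x^TA\hat x)$ over the positive definite matrices of determinant 1.

By general position and compactness there is $\eta\in(0,1]$ such that, for each unit vector $e$, at most $d$ points have $\langle e,\hat x\rangle^2<\eta$. Let $\lambda\ge1$ be the largest eigenvalue of $A$. Then $\hat x^TA\hat x\ge\eta\lambda$ for all but $d$ points, and $\hat x^TA\hat x\ge\lambda^{-d}$ for all points. Hence

$$\Phi_w(A)\ge (W-d-d^2)\log\lambda+l\log\eta\ge\log\lambda+l\log\eta.$$

Since $\Phi_w(I)$ is bounded on $\Omega$, minimisers exist and lie in a compact set independent of $w$.

Two distinct admissible matrices are joined by a curve $A_t=A^{1/2}e^{tZ}A^{1/2}$, where $Z\neq0$ is symmetric with trace 0. The function $t\mapsto\log(\hat x^TA_t\hat x)$ is convex, and strictly so unless $A^{1/2}\hat x$ is an eigenvector of $Z$. The eigenspaces of $Z$ are proper subspaces, so by general position this exception occurs for at most $n$ points. More than $n$ weights are positive. Thus $\Phi_w(A_t)$ is strictly convex and the minimiser is unique. Uniqueness and compactness imply its continuity in $w$.

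At the minimiser, differentiation gives $\sum_x w_x\theta_x^TZ\theta_x=0$ for all symmetric $Z$ with trace 0. This is (4). □

Define the centre

$$c(w):=\frac{\sum_x\beta_x\,x}{\sum_x\beta_x},\qquad \beta_x:=\frac{w_x}{|A(w)^{1/2}\hat x|}.$$

The map $c:\Omega\to\operatorname{conv}Y$ is continuous. Lifting followed by radial isotropic position is also used in arXiv:2612.19446, there to compute points of depth $1/(2n)$.

Next we count the simplices containing $c(w)$. Counting by means of a random objective function is an idea found in Barvinok (2013), and exponential costs in linear programs were used by Dyer et al. (1986).

**Lemma 2.2** *For $w\in\Omega$ let $\mathcal B$ be the family of $n$-subsets of $Y$ whose convex hull contains $c(w)$. Then*

$$\sum_{B\in\mathcal B}w(B)\ge\gamma W^n. \tag{5}$$

**Proof.** We may discard the points of weight 0. The vector $b:=\sum_x w_x\theta_x$ is a positive multiple of $A^{1/2}(c(w),1)$. So an $n$-set $B$ belongs to $\mathcal B$ exactly when $b$ lies in the cone generated by $\theta_x$, $x\in B$.

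Let $g_x$ be independent exponential variables with rates $w_x$. Maximise $\langle y,b\rangle$ over the polyhedron

$$\{y\in\mathbb{R}^n\ ;\ \langle y,\theta_x\rangle\le g_x\text{ for all }x\}.$$

It contains 0 and contains no line, and the objective is at most $\sum_x w_xg_x$. The maximum is therefore attained at a vertex. There the active vectors $\theta_x$ span $\mathbb{R}^n$ and generate a cone containing $b$. By Carathéodory's theorem, the following event $E_B$ occurs for some $B\in\mathcal B$: the solution $y$ of the equations $\langle y,\theta_x\rangle=g_x$, $x\in B$, belongs to the polyhedron.

Fix $B\in\mathcal B$ and put $Q:=\{y\ ;\ \langle y,\theta_x\rangle\ge0\text{ for }x\in B\}$. The substitution $g_x=\langle y,\theta_x\rangle$, $x\in B$, gives

$$\Pr(E_B)=w(B)\,|\det(\theta_x)_{x\in B}|\int_Q\exp\Big(-\sum_{x\in Y}w_x\langle y,\theta_x\rangle_+\Big)dy.$$

The determinant is at most 1 in absolute value. On $Q$ we have $\sum_x w_x\langle y,\theta_x\rangle=\langle y,b\rangle\ge0$, and hence

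$$\sum_x w_x\langle y,\theta_x\rangle_+\ge\frac12\sum_x w_x|\langle y,\theta_x\rangle|.$$

By (4) we can apply (3) with $c_x=nw_x/W$ and $h(t)=\exp(-W|t|/(2n))$. This yields $\Pr(E_B)\le w(B)(4n/W)^n$. These probabilities sum to at least 1, which proves (5). □

We now bring in the depth. Fix a set $V$ of $L$ points in general position and an integer $k$ with $0\le k<L/n$.

**Definition 2.2** *An open halfspace is light if it contains at most $k$ points of $V$. We put*

$$D:=\bigcap\{\operatorname{conv}V'\ ;\ V'\subset V,\ |V'|=L-k\}.$$

**Remark 2.1**

a) Any $n$ of the sets $V'$ have a common point. By Helly's theorem, $D$ is a non-empty polytope.

b) Writing each $\operatorname{conv}V'$ as a finite intersection of closed halfspaces shows that $\mathbb{R}^d\setminus D$ is the union of a finite family $\mathcal H$ of light halfspaces.

c) A closed halfspace that meets $D$ contains more than $k$ points of $V$, since otherwise its complement would contain some $\operatorname{conv}V'$.

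The next lemma is the main step. We move the centre into $D$ by lowering the weights in light halfspaces that contain it. Every simplex containing the centre has a vertex in each of these halfspaces, and this compensates for the lost weight. The use of a cover of bounded multiplicity is in the spirit of Karasev (2012).

**Lemma 2.3** *Let $Y\subset V$ have $l\ge dk+n^2$ points. There are $a\in D$ and $H_1,\dots,H_r\in\mathcal H$, with $0\le r\le d$ and repetitions allowed, such that $a\in\partial H_i$ for all $i$ and the following hold.*

*(i) At least $\gamma l^du$ of the $n$-subsets of $Y$ contain $a$ in their convex hull, where $u:=|Y\setminus\bigcup_iH_i|$.*

*(ii) At least $\gamma l^d$ of the $d$-subsets of $Y$ have a convex hull that meets $\bigcap_iH_i$. For $r=0$ this intersection is $\mathbb{R}^d$.*

**Proof.** Place the origin in $D$, fix $\delta>0$, and let $C:=D+[-\delta,\delta]^d$. The family $\mathcal H$ is an open cover of $\partial C$. Triangulate $\partial C$ so finely that the closed star of each vertex $v$ lies in some $H_v\in\mathcal H$. Let $\lambda_v$ be the barycentric coordinates. At each point of $\partial C$ they sum to 1, and at most $d$ of them are non-zero.

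Write $z\neq0$ as $z=\rho s$ with $\rho>0$ and $s\in\partial C$, and define

$$t_v(z):=\big(1-d\,\lambda_v(s)(\rho-1)_+/\delta\big)_+,\qquad t_v(0):=1.$$

These continuous functions have three properties:

- For each $z$, at most $d$ of the values $t_v(z)$ are smaller than 1.
- If $t_v(z)<1$, then $z\in H_v$, because $s\in H_v$, $0\notin H_v$ and $\rho>1$.
- If $z\notin(1+\delta)C$, then $t_v(z)=0$ for some $v$.

For $x\in Y$ put $w_x(z):=\prod_{v:\,x\in H_v}t_v(z)$. At least $l-dk\ge n^2$ of these weights equal 1, so $w(z)\in\Omega$. By Brouwer's theorem, the map $z\mapsto c(w(z))$ has a fixed point $z$ in $\operatorname{conv}Y$.

Let $w=w(z)$. List the values $t_v(z)<1$ as $t_1,\dots,t_r$ and their halfspaces as $H_1,\dots,H_r$. Put $\tau:=t_1\cdots t_r$, and let $\mathcal B$ be as in Lemma 2.2. Since $z\in H_i$, every $B\in\mathcal B$ meets every $H_i$. Thus $w(B)=\prod_it_i^{|B\cap H_i|}\le\tau$, and (5) gives

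$$\tau\,|\mathcal B|\ge\gamma W^n. \tag{6}$$

In particular $\tau>0$, so $z\in(1+\delta)C$. Since $|Y\cap H_i|\le k\le l/d$, the inequality of arithmetic and geometric means yields

$$\frac Wl\ge\prod_it_i^{|Y\cap H_i|/l}\ge\tau^{1/d}. \tag{7}$$

From (6), (7) and $W\ge u$ we obtain $|\mathcal B|\ge\gamma l^dW\ge\gamma l^du$.

Let $\mathcal F$ be the family of $d$-sets in (ii). Each $B\in\mathcal B$ has the form $F\cup\{x\}$ with $F\in\mathcal F$. This is clear for $r=0$. Otherwise $z\ne0$, and the ray $\{\rho z\ ;\ \rho\ge1\}$ stays in $\bigcap_iH_i$ and meets a facet of $\operatorname{conv}B$. Every $F\in\mathcal F$ meets every $H_i$, so $w(F)\le\tau$. Therefore

$$\gamma W^n\le\sum_{B\in\mathcal B}w(B)\le\tau\,|\mathcal F|\,W,$$

and (7) gives (ii).

Finally let $\delta\to0$ along a sequence on which $\mathcal B$ and the list $H_1,\dots,H_r$ are constant and $z$ converges to a point $a$. Then $a\in D$, and $a\in\operatorname{conv}B$ for all $B\in\mathcal B$, which gives (i). The point $a$ lies in the closure of $H_i$, and $H_i$ is disjoint from $D$. Hence $a\in\partial H_i$. □

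Bound (i) is weak when $u$ is small. In that case (ii) takes over, which is what lets us reach the optimal depth exactly.

**Lemma 2.4** *Let $dk+n^2\le l\le L$. There is $M\subset D$ with $|M|\le(148L/l)^n$ that meets the convex hull of every $l$-subset of $V$.*

**Proof.** Call an $n$-set $B\subset V$ a *witness* for a point $a$ if $a\in\operatorname{conv}Y'$ for every $l$-set $Y'$ with $B\subset Y'\subset V$. Put $\varepsilon:=\gamma(d-1)!/2$, and note that $\varepsilon\le1/(4n)$. Given an $l$-set $Y\subset V$, take $a$, $H_i$ and $u$ from Lemma 2.3. We claim that

$$Y\text{ contains at least }\gamma\varepsilon l^n\text{ witnesses for }a. \tag{8}$$

If $u\ge\varepsilon l$, this follows from (i). Suppose that $u<\varepsilon l$. Then $r=d$, since otherwise $u\ge l-(d-1)k\ge l/d$.

As $\sum_i|Y\cap H_i|\le l$, at most $u$ points of $Y$ lie in $H_i$ for two or more indices $i$. These points occur in at most $ul^{d-1}/(d-1)!<\gamma l^d/2$ of the $d$-subsets of $Y$. So at least $\gamma l^d/2$ of the sets $F$ in (ii) avoid them. Such a set can be numbered $F=\{y_1,\dots,y_d\}$ so that $y_j\in H_i$ if and only if $i=j$. We show that

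$$a\in\operatorname{conv}(F\cup\{y\})\quad\text{for every }y\notin\textstyle\bigcup_iH_i. \tag{9}$$

Move the origin to $a$, write $H_i=\{\langle h_i,\cdot\rangle<0\}$, and let $G_{ij}:=-\langle h_i,y_j\rangle$. Then $G_{ij}\le0$ for $i\ne j$. By (ii) there is a vector $\lambda\ge0$ with $G\lambda>0$, coordinatewise. The signs of $G$ force $\lambda>0$.

The usual argument for M-matrices now shows that $G\xi\ge0$ implies $\xi\ge0$. Indeed, otherwise there is $s>0$ such that $\xi+s\lambda$ is non-negative and has a zero coordinate $i$. Then $(G(\xi+s\lambda))_i\le0$, contradicting $G\xi+sG\lambda>0$.

It follows that $G$ is invertible, and so $h_1,\dots,h_d$ is a basis. For $y$ as in (9), the solution of $G\xi=(\langle h_i,y\rangle)_i$ is non-negative. The vector $y+\sum_j\xi_jy_j$ is orthogonal to all $h_i$ and thus equals 0. This proves (9).

Since $l>dk$, every $l$-subset of $V$ has a point outside $\bigcup_iH_i$. By (9), every $n$-subset of $Y$ that contains one of our sets $F$ is therefore a witness. There are at least

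$$\frac{\gamma l^d}{2}\cdot\frac{l-d}{n}\ge\frac{\gamma l^n}{4n}\ge\gamma\varepsilon l^n$$

such subsets, which proves (8).

We finish with the greedy argument of Alon et al. (1992). As long as some $l$-set $Y_j$ has a convex hull avoiding $a_1,\dots,a_{j-1}$, add the point $a_j$ that (8) provides for $Y_j$. No witness for an earlier point is contained in $Y_j$. The families of witnesses obtained in different steps are thus disjoint. By Stirling's bound $n!\ge\sqrt{2\pi n}\,(n/e)^n$, the number of steps is at most

$$\frac{L^n}{n!\,\gamma\varepsilon l^n}=\frac{2nd\,(4n)^{2n}}{(n!)^2}\Big(\frac Ll\Big)^n\le\frac d\pi\Big(\frac{16e^2L}{l}\Big)^n.$$

The lemma follows from $d/\pi\le(5/4)^n$ and $20e^2<148$. □

## 3 The main theorem and examples

We pass from finite sets to arbitrary distributions. The argument covers other quantiles at no extra cost.

**Theorem 3.1** *Let $P$ be a distribution on $\mathbb{R}^d$ and let $0<p\le d/(d+1)$.*

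*a) There is a set $M\subset TukMed_{p/d}(P)$ with $|M|\le(150/p)^{d+1}$ such that every lower semicontinuous quasi-convex $f$ satisfies*

$$\min f(M)\le q_p(P^f). \tag{10}$$

*In particular, there is $M\subset TukMed_{1/(2d)}(P)$ with $|M|\le300^{d+1}$ such that all these $f$ satisfy*

$$\min f(M)\le\inf Med(P^f). \tag{11}$$

*b) For every $\alpha<p/d$ there is $M\subset TukMed_\alpha(P)$ with $|M|\le(150/p)^{d+1}$ such that (10) holds for all quasi-convex $f$, with no continuity assumption.*

**Proof.** Choose sets $V_L$ of $L$ points in general position whose uniform distributions $P_L$ converge weakly to $P$. Slightly perturbed samples from $P$ will do. Weak convergence is convergence in the Prokhorov metric, so there are $\varepsilon_L\to0$ with

$$P(K)\le P_L(K^{\varepsilon_L})+\varepsilon_L \tag{12}$$

for all closed $K$. Here $K^\varepsilon$ is the closed $\varepsilon$-neighbourhood of $K$.

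Put $l:=\lfloor(p-\varepsilon_L)L\rfloor$ and $k:=\lfloor(l-n^2)/d\rfloor$. For large $L$ we have $0\le k<pL/d\le L/n$, and $k/L\to p/d$. Lemma 2.4 then gives sets $M_L$ with $|M_L|\le(149/p)^n$. By Remark 2.1 c), their points have depth greater than $k/L$ with respect to $P_L$.

Since the sequence $(P_L)$ is tight, these sets lie in a common ball. Along a subsequence they have constant size and converge point by point to a set $M$.

Let $z_L\in M_L$ converge to $z\in M$, and let $H$ be a closed halfspace containing $z$. For $\delta>0$ the halfspace $H^\delta$ eventually contains $z_L$. Hence

$$P(H^\delta)\ge\limsup P_L(H^\delta)\ge p/d.$$

Letting $\delta\to0$ shows that $M\subset TukMed_{p/d}(P)$.

Now let $K$ be closed and convex with $P(K)\ge p$. By (12), the convex set $K^{\varepsilon_L}$ contains $l$ points of $V_L$, and so it meets $M_L$. Therefore $K$ meets $M$. Taking $K=\{f\le q_p(P^f)\}$ proves a), even with 149 in place of 150.

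For b), choose $p'<p$ with $p'\ge\max\{d\alpha,\,149p/150\}$, and let $M$ be the set just constructed for $p'$. It has the required depth and size. The convex set $\{f\le q_p(P^f)\}$ contains a compact set of probability at least $p'$. It also contains the convex hull of that set, which is compact and therefore meets $M$. □

**Example 3.1** *The depth $1/(2d)$ is optimal, and (1) is false for every $d\ge2$.*

Let $P$ put mass $1/2$ at 0 and mass $1/(2d)$ at each unit vector $e_1,\dots,e_d$. The origin has depth $1/2$. A point $z$ with some $z_i>0$ has depth at most $1/(2d)$, as the halfspace $\{x_i\ge z_i\}$ shows. A point with a negative coordinate has depth 0. Thus $TukMed_\alpha(P)\subset\{0\}$ for all $\alpha>1/(2d)$, and $TukMed(P)=\{0\}$ if $d\ge2$.

For $f(x)=-\sum_ix_i$ we have $f(0)=0$ and $Med(P^f)=[-1,0]$. So no set of points deeper than $1/(2d)$ satisfies (11), and (1) fails.

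The failure of (1) is not caused by a non-unique median. If a little mass is moved from 0 equally to the $e_i$, the Tukey median is still 0, while $Med(P^f)=\{-1\}$. The error in Kwiecien and Gather (2007) lies in their Lemma 2.3: a halfspace containing an intersection of halfspaces need not contain any one of them.

Kwiecien and Gather ask whether maximal depth at least $1/2$ implies Jensen's inequality for the centres of gravity of the two median sets. The distribution $P$ shows that the answer is no for $d\ge2$, since the inequality would read $0\le-1/2$. □

We turn to the number of points. Weak nets on the moment curve were related to systems of intervals by Matoušek and Wagner (2004), among others. We use Gauss quadrature for this purpose.

**Theorem 3.2** *Let $d\ge2$ and $0<\alpha\le1/(2d)$. Let $P$ be the distribution of $(U,U^2,\dots,U^d)$, where $U$ is uniform on $[0,1]$. If a finite set $M\subset TukMed_\alpha(P)$ satisfies (11) for all convex $f:\mathbb{R}^d\to\mathbb{R}$, then*

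$$|M|\ge\frac12\exp\Big(\frac{d}{24\log_2(24/(\alpha d))}\Big).$$

*For $\alpha=1/(2d)$ this gives $|M|\ge\frac12e^{d/135}$.*

**Proof.** Put $\varphi(t):=(t,\dots,t^d)$ and $g:=\lfloor d/2\rfloor\ge d/3$. Every non-constant polynomial of degree at most $d$ equals $\ell\circ\varphi$ for a non-constant affine function $\ell$. We associate with it the halfspace $\{\ell\le0\}$.

Let $z\in M$. Since $z$ has positive depth, it is a convex combination of points $\varphi(t)$ with $t\in[0,1]$. Gauss quadrature with $g+1$ nodes has positive weights and is exact up to degree $2g+1\ge d$. Hence $g+1$ points suffice.

Fewer points do not suffice. For at most $g$ nodes $t_j$, the halfspace of $\prod_j(t-t_j)^2$ would contain $z$ and have probability 0.

Fix nodes $t_0<\dots<t_g$ for $z$, and call the intervals $[t_{i-1},t_i]$ the gaps of $z$. The polynomial

$$\pi_i(t):=(t-t_{i-1})(t-t_i)\prod_{j\ne i-1,i}(t-t_j)^2$$

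has degree $2g\le d$, and its affine function vanishes at $z$. Its halfspace has probability $t_i-t_{i-1}$. So every gap has length at least $\alpha$. Moreover,

$$z\notin\operatorname{conv}\varphi(T)\quad\text{if }T\subset[0,1]\text{ is disjoint from a gap of }z. \tag{13}$$

Indeed, the corresponding $\pi_i$ is non-negative on $T$. A representation of $z$ on $T$ could thus use only zeros of $\pi_i$, and at most $g-1$ of these lie in $T$.

Assign to each gap the smallest closed dyadic subinterval of $[0,1]$ containing it. The midpoint of this interval is interior to the gap, so the $g$ gaps of $z$ receive distinct intervals. Fewer than $g/2$ dyadic intervals are longer than $4/g$. Hence at least $g/2$ of the assigned intervals have length in $[\alpha,4/g]$. This range contains at most $S:=\log_2(8/(g\alpha))$ dyadic lengths.

Select each dyadic interval with length in this range independently with probability $1/(4S)$, and let $R$ be the union of the selected intervals. Its expected length is at most $1/4$, so its length is less than $1/2$ with probability at least $1/2$. For each $z\in M$, the probability that $R$ contains no gap of $z$ is at most $e^{-g/(8S)}$.

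Suppose that $|M|<\frac12e^{g/(8S)}$. Then some $R$ of length less than $1/2$ contains a gap of every $z\in M$. Choose a compact $T\subset[0,1]\setminus R$ of measure at least $1/2$. By (13), the compact convex set $K:=\operatorname{conv}\varphi(T)$ avoids $M$, while $P(K)\ge1/2$. So $f=\operatorname{dist}(\cdot,K)$ violates (11). This contradiction and $g\ge d/3$ give the bound. □

Kwiecien and Gather also ask whether their depth condition is necessary for (2).

**Example 3.2** *Inequality (2) holds for all convex $f:\mathbb{R}^d\to\mathbb{R}$ if and only if the maximal depth of $P$ is at least $1/2$.*

**Proof.** Let $m\in TukMed(P)$. The inequality $f(m)\le\sup Med(P^f)$ is equivalent to $P(f\ge f(m))\ge1/2$. If this holds for all linear $f$, then $HD(m;P)\ge1/2$. The converse is the known direction. It holds because the open convex set $\{f<f(m)\}$ is disjoint from some closed halfspace containing $m$. □

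Lemma 2.3 also shows that the centerpoint theorem and an exponential selection bound can be satisfied by the same point.

**Example 3.3** *Every set $V$ of $L\ge n^3$ points in general position has a point of Tukey depth at least $1/(d+1)$ that lies in a fraction at least $(4e)^{-n}/n$ of the $d$-simplices spanned by $V$. This point need not belong to $V$.*

**Proof.** Apply Lemma 2.3 with $Y=V$ and $k=\lceil L/n\rceil-1$. This is allowed because $L-dk\ge L/n\ge n^2$. The depth bound is Remark 2.1 c). Since $u\ge L/n$, part (i) gives a fraction at least $\gamma\,n!/n\ge(4e)^{-n}/n$. □

## 4 Discussion

For $d\ge2$, the deepest points of a distribution do not in general satisfy Jensen's inequality for medians. The largest depth at which the inequality can be guaranteed for all distributions and all lower semicontinuous quasi-convex functions is exactly $1/(2d)$. At this depth, the number of points needed in the worst case is $e^{\Theta(d)}$. For $d=1$ the region $TukMed_{1/2}(P)$ is the classical median interval, so (11) gives back the univariate inequality.

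Semicontinuity cannot be dropped from Theorem 3.1 a). The uniform distribution on $[0,2]$ and the indicator function of $[1,\infty)$ show this. Part b) removes the assumption at an arbitrarily small cost in depth.

Two problems remain open. First, we have not determined the base of the exponential, which our bounds place between $e^{1/135}$ and $300$. Secondly, we do not know whether $e^{o(d)}$ points suffice when their depth is unrestricted. Theorem 3.2 only shows that $\exp(\Omega(d/\log d))$ points are needed at any depth that is a fixed negative power of $d$. Without a depth restriction, Matoušek (2002) gives a lower bound of order $e^{\sqrt{d/2}}$ for $p=1/50$. For fixed $d$ and $p\to0$ we make no claim of optimality for the size of $M$. Unrestricted nets in that regime are studied by Rubin (2021) and Bhore et al. (2026).

## References

Alon, N., Bárány, I., Füredi, Z. and Kleitman, D. J. (1992). Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1:189–200.

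arXiv:2612.19446 (2026). Centerpoints, Tverberg partitions and colorful choices via Forster decomposition.

arXiv:2612.22686 (2026). Asymptotically sharp bounds for the number of Tverberg partitions.

Baljozović, Đ. and Merkle, M. (2007). Spatial medians, depth functions and multivariate Jensen's inequality. arXiv:math/0701922.

Ball, K. (1989). Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, pages 251–260.

Bárány, I. (1982). A generalization of Carathéodory's theorem. *Discrete Mathematics*, 40:141–152.

Barvinok, A. (2013). A bound for the number of vertices of a polytope with applications. *Combinatorica*, 33:1–10.

Bhore, S., Browne, R. and Zheng, D. W. (2026). Strong lower bounds for weak epsilon-nets. arXiv:2610.40982.

Bukh, B., Matoušek, J. and Nivasch, G. (2010). Stabbing simplices by points and flats. *Discrete and Computational Geometry*, 43:321–338.

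Dyer, M. E., Frieze, A. M. and McDiarmid, C. J. H. (1986). On linear programs with random costs. *Mathematical Programming*, 35:3–16.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625.

Gromov, M. (2010). Singularities, expanders and topology of maps. Part 2. *Geometric and Functional Analysis*, 20:416–526.

Karasev, R. N. (2012). A topological central point theorem. *Topology and its Applications*, 159:864–868.

Kwiecien, R. and Gather, U. (2007). Jensen's inequality for the Tukey median. Technical report, SFB 475, University of Dortmund.

Matoušek, J. (2002). A lower bound for weak ε-nets in high dimension. *Discrete and Computational Geometry*, 28:45–48.

Matoušek, J. and Wagner, U. (2004). New constructions of weak ε-nets. *Discrete and Computational Geometry*, 32:195–206.

Merkle, M. (2005). Jensen's inequality for medians. *Statistics and Probability Letters*, 71:277–281.

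Merkle, M. (2010). Jensen's inequality for multivariate medians. *Journal of Mathematical Analysis and Applications*, 370:258–269.

Rubin, N. (2021). Stronger bounds for weak epsilon-nets in higher dimensions. arXiv:2104.12654.

Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians, Vancouver*, volume 2, pages 523–531.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15:234–251.

Wagner, U. (2003). *On k-sets and applications*. PhD thesis, ETH Zürich.
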